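# A Short Proof that Integer Programming Prices Clear Markets with Nonconvexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a market described by a mixed integer linear program that has nonnegative variables and an optimal solution. O'Neill, Sotkiewicz, Hobbs, Rothkopf and Stewart showed that it has a competitive equilibrium once each participant's integer activities are priced along with the commodities. The prices come from any optimal dual solution of the linear program that holds the integer variables at their optimal values. This paper derives their theorem, with no added hypothesis, from one inequality: when a participant changes its plan, shift the right-hand sides of the linear program to accommodate the change and apply weak duality. The proof needs no complementary slackness conditions, no Lagrangian and no calculation of equilibrium profits. Its only other ingredient is the equality of primal and dual optimal values in linear programming. We show that the theorem itself implies this equality, and we include a short known proof of it.

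Keywords: Equilibrium pricing; MIP models of markets; Linear programming duality

## I. Introduction

A generator that must pay to start up, or a firm that must build a whole plant before selling anything, makes a decision that commodity prices alone may fail to guide. Scarf (1994) illustrates the difficulty with two kinds of plant, and day-ahead electricity auctions meet it routinely.

O'Neill et al. (2005) respond by pricing the discrete decisions as well. The auctioneer solves the mixed integer program (MIP) that describes the market, fixes the integer variables at their optimal values, and reads prices from the dual of the remaining linear program (LP). Their main result, Theorem 2, says that at these prices no participant can improve on its assigned plan, even by changing its integer decisions.

This paper gives a simpler proof of that theorem. Let one participant change its plan while the others keep theirs. The new allocation is feasible for the same LP with shifted right-hand sides. The old dual solution is still dual feasible, because right-hand sides do not appear in the dual constraints. By weak duality, the value that the participant gains is at most the shift evaluated at the dual prices. That amount is exactly the increase in the participant's bill, so the change does not pay.

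Section II discusses earlier proofs and the sources of our ideas. Section III explains the argument in economic terms, and Section IV illustrates it on Scarf's example. Section V contains the formulation and complete proofs. Section VI concludes.

## II. Related Literature

The search for prices in integer programs goes back to Gomory and Baumol (1960). Liberopoulos and Andrianesis (2016) survey the pricing rules proposed since. Our concern is with how the equilibrium property of one such rule is proved.

O'Neill et al. (2005) start from five groups of Karush-Kuhn-Tucker conditions. A first calculation uses these to express each participant's assigned profit in terms of the duals of its internal constraints. A second calculation bounds the profit of every other plan by the same expression. Kuang, Lamadrid and Zuluaga (2017, Theorem 2.1) carry this two-stage argument over to convex quadratic costs. Madani, Ruiz, Siddiqui and Van Vyve (2018, Theorem 3) treat a power exchange model. They first interpret the commitment prices of accepted and of rejected bids, and then handle the integer and continuous decisions in turn.

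The shortest route previously known to us is classical Lagrangian decomposition, set out for general separable markets by Harks (2020, Lemma 2.2 and Theorem 2.3). To apply it here, one treats the constraints that fix the integer variables as additional market constraints and checks that the LP duals close the Lagrangian duality gap. One then deduces that the assigned allocation maximizes the Lagrangian, and splits that maximization among the participants. Our proof is a close relative. It replaces those steps by evaluating the weak duality inequality at a single allocation.

The ingredients are not new. That a dual solution bounds the value of an LP for every right-hand side is the basis of the method of Benders (1962). Bjørndal and Jörnsten (2008) connect the prices of O'Neill et al. with Benders cuts, and Ahunbay, Bichler and Knörr (2023) study pricing rules through the convex analysis of the welfare function. Varying one agent's plan to pass from aggregate to individual optimality is a standard device (Koopmans, 1957). The inductive proof of Farkas' lemma in Section V is also known; see Bartl (2012). Our contribution is to arrange these ideas into a one-step proof. We have not seen the theorem proved this way, although a specialist may regard the argument as folklore.

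## III. Prices from the LP as a Bound on All Changes

Dual variables are usually read as the values of small changes in the right-hand sides. Starting a plant is not a small change, so it may seem that this decision needs a separate argument. It does not. An optimal dual solution gives an affine upper bound on attainable total value that holds for all right-hand sides and is exact at the current ones.

Once the integer variables are fixed by constraints, their values are right-hand sides too. A participant's change of plan therefore moves two right-hand sides: the commodities that the market must provide, and the participant's own commitments. The pricing rule charges for both at the slopes of the affine bound. Since the other participants keep their plans, the whole change in total value belongs to the participant who moved. It pays at least as much as it gains.

## IV. Scarf's Example

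In the example of Scarf (1994), a Smokestack plant has capacity 16, construction cost 53 and marginal cost 3. A High Tech plant has capacity 7, construction cost 30 and marginal cost 2. A demand of 61 is met most cheaply by three Smokestack and two High Tech plants, at a cost of 388. One set of dual prices found by O'Neill et al. pays 3 per unit of output, 53 per Smokestack plant and 23 per High Tech plant.

Suppose that $n_1$ Smokestack plants and $n_2$ High Tech plants produce $Q$ units, of which $q_2\le 7n_2$ come from High Tech plants. Then

$$\text{total cost}=3Q+53n_1+30n_2-q_2\;\ge\;3Q+53n_1+23n_2. \tag{4.1}$$

The right side is the auctioneer's total payment. At the assigned allocation both sides equal 388.

Now let any one plant change its plan. The market may no longer balance, but (4.1) holds for every $Q$, $n_1$ and $n_2$. Total cost therefore changes by at least as much as total payment, and both changes fall entirely on that plant. For instance, an unbuilt High Tech plant that enters and produces 5 units adds 40 to cost and 38 to payment. Inequality (5.1) below is the general form of (4.1).

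## V. General Formulation and Proofs

The model is that of O'Neill et al. (2005, Section V), with each participant's variables collected in one vector. There are finitely many participants. Participant $k$ chooses a *plan*, a column vector $u_k=(x_k,z_k)$ with $x_k\ge0$ and $z_k\in Z_k$. Here $Z_k=\{0,1\}^{n(k)}$, although any set of nonnegative vectors will do.

In their notation, put $f_k=(c_k,d_k)$, $A_k=[A_{k1}\;A_{k2}]$ and $B_k=[B_{k1}\;B_{k2}]$. Thus $f_ku_k$ is the value of the plan, $A_ku_k$ is its net use of commodities, and $B_ku_k\le b_k$ are the participant's internal constraints. The auctioneer's problem is

$$
\begin{aligned}
\textbf{PIP}\qquad &\text{Maximize } \textstyle\sum_k f_ku_k\\
&\text{subject to } \textstyle\sum_k A_ku_k\le b_0,\\
&\qquad B_ku_k\le b_k,\quad u_k\ge0,\quad z_k\in Z_k\qquad\forall k.
\end{aligned}
$$

Throughout, $u^*=(x^*,z^*)$ is an optimal solution of PIP and $v^*$ is its value. The linear program **PLIP**$(z^*)$ is obtained by replacing each condition $z_k\in Z_k$ with $z_k=z_k^*$. Its dual, in row vectors $y_0,y_k,w_k$, is

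$$
\begin{aligned}
\textbf{DLIP}(z^*)\qquad &\text{Minimize } \textstyle y_0b_0+\sum_k y_kb_k+\sum_k w_kz_k^*\\
&\text{subject to } y_0A_k+y_kB_k+(0,w_k)\ge f_k\qquad\forall k,\\
&\qquad y_0\ge0,\quad y_k\ge0,\quad w_k\text{ unrestricted}\qquad\forall k.
\end{aligned}
$$

We record weak duality with the right-hand sides left free. Let $(y,w)$ be dual feasible. Let $u\ge0$ satisfy every internal constraint, and let $b$ be any vector with $\sum_jA_ju_j\le b$. Multiplying the $j$th dual constraint by $u_j$, summing, and using $y\ge0$ gives

$$
\sum_j f_ju_j\;\le\;y_0\sum_jA_ju_j+\sum_jy_jB_ju_j+\sum_jw_jz_j\;\le\;y_0b+\sum_jy_jb_j+\sum_jw_jz_j. \tag{5.1}
$$

The next lemma and theorem are textbook linear programming, proved here so that nothing rests on a citation. A reader who accepts LP duality may go directly to Definition 1.

**Lemma 1 (Farkas):** Let $f,g_1,\dots,g_m$ be linear functions on a real vector space. If $f\le0$ wherever all $g_i\le0$, then $f=\sum_i\lambda_ig_i$ for some $\lambda_i\ge0$.

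**Proof:** We use induction on $m$. If $m=0$, then $f\le0$ everywhere, so $f=0$. Let $m\ge1$. If the hypothesis holds without $g_m$, induction applies with $\lambda_m=0$.

Otherwise some $e$ has $f(e)>0$ and $g_i(e)\le0$ for all $i<m$, and the hypothesis forces $g_m(e)>0$. Induction on the subspace $\ker g_m$ gives $\lambda_1,\dots,\lambda_{m-1}\ge0$ such that $f-\sum_{i<m}\lambda_ig_i$ vanishes on $\ker g_m$. This function therefore equals $\lambda_mg_m$ for some scalar $\lambda_m$. It is positive at $e$, so $\lambda_m>0$. □

**Theorem 1 (LP duality):** DLIP$(z^*)$ has an optimal solution, and its optimal value is $v^*$.

**Proof:** By (5.1) with $u=u^*$ and $b=b_0$, every dual feasible point has objective at least $v^*$. We construct one with objective $v^*$.

The feasible set of PLIP$(z^*)$ contains $u^*$ and lies within that of PIP, so $u^*$ solves PLIP$(z^*)$. Write its objective as $f(u)$ and its constraints as $g_i(u)\le h_i$, splitting each equality into two inequalities. If $g_i(e)\le0$ for every constraint that is tight at $u^*$, then $u^*+\varepsilon e$ is feasible for small $\varepsilon>0$, so $f(e)\le0$. Lemma 1 gives $f=\sum_i\lambda_ig_i$ with $\lambda\ge0$ supported on the tight constraints. Hence $\sum_i\lambda_ih_i=f(u^*)=v^*$.

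Take $y_0$ and $y_k$ to be the multipliers of the market and internal constraints. Take $w_k$ to be the multiplier of $z_k\le z_k^*$ minus that of $-z_k\le-z_k^*$. This point is dual feasible, with the multipliers of $-u_k\le0$ as slacks, and its objective is $v^*$. □

Facing commodity prices $p_0$ and prices $p_k$ for its own integer activities, participant $k$ solves

$$
\begin{aligned}
\textbf{PIP}_k\qquad &\text{Maximize } f_ku_k-p_0A_ku_k-p_kz_k\\
&\text{subject to } B_ku_k\le b_k,\quad u_k\ge0,\quad z_k\in Z_k.
\end{aligned}
$$

**Definition 1:** Prices $\{p_0,p_k\}$ and plans $\{u_k\}$ form a **competitive equilibrium** if each $u_k$ solves PIP$_k$ and $\sum_kA_ku_k\le b_0$.

**Theorem 2 (O'Neill et al., 2005):** Let $u^*$ be any optimal solution of PIP, and let $(y^*,w^*)$ be any optimal solution of DLIP$(z^*)$. Then the prices $p_0=y_0^*$, $p_k=w_k^*$ and the plans $\{u_k^*\}$ form a competitive equilibrium.

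**Proof:** Since $u^*$ is feasible for PIP, the market clears and each $u_k^*$ is feasible for PIP$_k$. Let participant $k$ switch to any feasible plan $u_k$ while the others keep theirs, and put

$$\Delta v=f_k(u_k-u_k^*),\qquad \Delta a=A_k(u_k-u_k^*),\qquad \Delta z=z_k-z_k^*.$$

The new allocation uses at most $b_0+\Delta a$ of the commodities. Apply (5.1) to it with $b=b_0+\Delta a$ and the dual solution $(y^*,w^*)$, whose objective is $v^*$ by Theorem 1:

$$v^*+\Delta v\;\le\;v^*+y_0^*\Delta a+w_k^*\Delta z.$$

Hence the change in the participant's profit, $\Delta v-y_0^*\Delta a-w_k^*\Delta z$, is at most zero. □

The equilibrium allocation maximizes total value because it solves PIP. With truthful bids, this gives the efficiency statement in Theorem 3 of O'Neill et al.

The profit formula on which the original proof turns is now a by-product. With $u=u^*$, $b=b_0$ and an optimal dual solution, the two ends of (5.1) are equal, so every inequality summed to obtain it is tight. Participant $k$ therefore earns $y_k^*b_k$, which is nonnegative if $b_k\ge0$. For the same reason, any commodity in excess supply has price zero.

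Finally, one may ask whether LP duality could be dispensed with. It cannot, in the following sense.

**Proposition 1:** The statement of Theorem 2 implies that $cx^*=y^*b$ whenever $x^*$ solves $\max\{cx:Ax=b,\ x\ge0\}$ and $y^*$ solves $\min\{yb:yA\ge c\}$.

**Proof:** Consider a market with one participant, no integer variables, no internal constraints, and the market constraints $Ax\le b$ and $-Ax\le-b$. The positive and negative parts of $y^*$ form an optimal solution of DLIP. At these prices a plan $x$ earns $cx-y^*Ax$. By Theorem 2, $x^*$ earns at least as much as the plan $0$, so $cx^*\ge y^*Ax^*=y^*b$. The reverse inequality follows from $c\le y^*A$ and $x^*\ge0$. □

Every proof of Theorem 2 must thus invoke the equality of primal and dual optimal values or, in effect, prove it. Beyond that equality, the proof above uses one substitution into (5.1).

## VI. Conclusions and Extensions

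The equilibrium theorem of O'Neill et al. is weak duality, applied to the allocation that results when one participant changes its plan. Three extensions can be read from the proof.

First, the integrality of the new plan was never used. The assigned plan remains optimal when a participant may choose any nonnegative $z_k$, integer or not, that its internal constraints allow.

Second, the optimality of $z^*$ was needed only for efficiency. Theorems 1 and 2 hold for any commitments $z_k^*\in Z_k$, provided that $u^*$ solves PLIP$(z^*)$ and $v^*$ denotes its value. Madani et al. (2018) make this observation for their model.

Third, linearity served only to supply the affine bound. Allow each participant an arbitrary set of plans, each with a value, a commodity use and a commitment vector. Let $V(b,z)$ be the supremum of total value over allocations with commodity use at most $b$ and commitments $z$. Suppose that $u^*$ attains $V(b_0,z^*)=v^*$ and that

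$$V(b,z)\le v^*+p_0(b-b_0)+\sum_kp_k(z_k-z_k^*)\qquad\text{for all }b,z.$$

A change of plan by participant $k$ yields an allocation of value $v^*+\Delta v$ with commodity use at most $b_0+\Delta a$. So $\Delta v\le p_0\Delta a+p_k\Delta z$, and the prices again support $u^*$. In a nonlinear market, the existence of such a bound must be established separately.

## References

Ahunbay, M. Ş., Bichler, M., and Knörr, J., "Pricing Optimal Outcomes in Coupled and Non-Convex Markets: Theory and Applications to Electricity Markets," arXiv:2209.07386, version of May 2023.

Bartl, D., "A Very Short Algebraic Proof of the Farkas Lemma," *Mathematical Methods of Operations Research*, 75, 101-104, 2012.

Benders, J. F., "Partitioning Procedures for Solving Mixed-Variables Programming Problems," *Numerische Mathematik*, 4, 238-252, 1962.

Bjørndal, M., and Jörnsten, K., "Equilibrium Prices Supported by Dual Price Functions in Markets with Non-Convexities," *European Journal of Operational Research*, 190, 768-789, 2008.

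Gomory, R. E., and Baumol, W. J., "Integer Programming and Pricing," *Econometrica*, 28, 521-550, 1960.

Harks, T., "Pricing in Resource Allocation Games Based on Lagrangean Duality and Convexification," arXiv:1907.01976, version of February 2020.

Koopmans, T. C., *Three Essays on the State of Economic Science*, McGraw-Hill, 1957.

Kuang, X., Lamadrid, A. J., and Zuluaga, L. F., "Pricing in Non-Convex Markets with Quadratic Deliverability Costs," arXiv:1705.01675, 2017.

Liberopoulos, G., and Andrianesis, P., "Critical Review of Pricing Schemes in Markets with Non-Convex Costs," *Operations Research*, 64, 17-31, 2016.

Madani, M., Ruiz, C., Siddiqui, S., and Van Vyve, M., "Convex Hull, IP and European Electricity Pricing in a European Power Exchanges Setting with Efficient Computation of Convex Hull Prices," arXiv:1804.00048, 2018.

O'Neill, R. P., Sotkiewicz, P. M., Hobbs, B. F., Rothkopf, M. H., and Stewart, W. R., Jr., "Efficient Market-Clearing Prices in Markets with Nonconvexities," *European Journal of Operational Research*, 164, 269-285, 2005. Section and theorem numbers cited here follow the manuscript of November 2003.

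Scarf, H. E., "The Allocation of Resources in the Presence of Indivisibilities," *Journal of Economic Perspectives*, 8(4), 111-128, 1994.
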